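# Deterministic Differential Equations That Exactly Reproduce Sparse Data from a Class of Smooth Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A differential equation fitted to a sample of sparsely observed trajectories leaves a residual, which is commonly read as random forcing. We ask whether sparse data can ever show that such forcing is present. Suppose each trajectory is observed at most $N$ times. For a class of smooth Gaussian processes, which includes the squared exponential model and Matérn models of sufficiently high order, we construct a process that has exactly the same joint distribution at any $N$ times and solves a deterministic scalar differential equation of order $2N+2$. All of its randomness lies in the initial values. The right-hand side is Borel measurable and is pieced together from countably many continuously differentiable functions. Each trajectory follows one piece throughout, and a single piece governs all but an arbitrarily small fraction of the trajectories. Conversely, for $N\ge2$ no equation of order $N$ or less reproduces the data. An example shows that smoothness alone does not suffice for the construction.

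KEY WORDS: Empirical Dynamics, Functional Data Analysis, Identifiability, Mimicking Process, Sparse Design.

## 1. INTRODUCTION

Our aim is to determine whether sparse longitudinal data can distinguish random from deterministic dynamics. Liu and Müller (2009) recovered derivatives from a few noisy measurements per subject. They also observed that a differentiable Gaussian process with mean $\mu$ satisfies

$$E\{X'(t)\mid X(t)\}=\mu'(t)+\beta(t)\{X(t)-\mu(t)\},\tag{1}$$

where the transfer function $\beta$ can be estimated from such data. This relation holds on average and not along each path. Müller and Yao (2010) treated the discrepancy as a random drift process, and Verzelen et al. (2012) studied nonlinear versions. Dai et al. (2018) developed principal components for the derivatives. Mohammadi et al. (2021) and Zhou and Müller (2023) fitted stochastic differential equations to sparse data.

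In this line of work the unexplained part of the motion is modeled as random. It could instead reflect an equation of too low an order. A nonlinear equation of finite order can generate a covariance of infinite rank, so the number of principal components does not decide the matter. With at most $N$ measurements per subject, the question is whether a deterministic equation with random initial values can reproduce the joint distribution of $X$ at every choice of $N$ times.

For $N=1$ the answer is known: the solutions of (1), read as an exact equation, have the correct distribution at each time. Related results on single-time distributions include Abramson and Müller (1994), the mimicking theorems of Gyöngy (1986) and Brunick and Shreve (2013), and the discussion of snapshot data in Wang et al. (2026). For several times, the closest work known to us is Föllmer et al. (2000). For every $N$, they constructed processes other than Brownian motion that have its $N$-point distributions. They did not require these processes to be deterministic or finite-dimensional.

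We give a positive answer for every $N$, for Gaussian processes that are sufficiently smooth and satisfy an algebraic condition. An equation of order $2N+2$, with a right-hand side assembled from countably many $C^1$ pieces, reproduces all $N$-point distributions exactly. For $N\ge2$, order $N$ is not enough.

Exactness is the main difficulty. Finitely many curves can approximate any law, but a fixed approximation is rejected once enough subjects are observed. An exact match imposes a continuum of constraints on a law that must be carried by finite-dimensional families of curves. Our main tool converts an approximate cubature formula into an exact identity between positive measures.

Section 2 describes the setting and section 3 gives the main results, with proofs in the appendix. Section 4 verifies the assumptions for standard models and shows that the algebraic condition cannot be omitted. Section 5 discusses consequences and limitations.

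## 2. FUNCTIONAL DATA WITH PRESCRIBED SPARSE DISTRIBUTIONS

### 2.1 Background on Sparse Sampling

Independent copies $X_i$ of a process on $[0,1]$ are observed through

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,N_i\le N,\tag{2}$$

where the counts, times and errors are independent of the trajectories.

We write $Z\sim X$ if $(Z(t_1),\dots,Z(t_N))$ and $(X(t_1),\dots,X(t_N))$ have the same distribution for all $t_1,\dots,t_N$. The two processes then generate the same distribution of the data (2), for every design, error law and sample size. We use the same symbol for finite signed measures on curves. The relation $\sim$ is preserved by convolution and by countable sums of finite total mass.

### 2.2 A Class of Gaussian Processes

Fix integers $N,q\ge1$ and put

$$K=2Nq+2.$$

Here $K$ will be the order of the equation and $q$ the smoothness of its pieces. The *state* of a curve $x$ at time $t$ is $Jx(t)=(x(t),x'(t),\dots,x^{(K-1)}(t))$. Let $\mathbb H$ be the Sobolev space of order $K+q+1$ on $[0,1]$. Its norm $\|\cdot\|$ dominates a multiple of the $C^{K+q}$ norm.

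We consider processes whose law can be represented as

$$X=\mu+\sum_k\xi_k\phi_k,\qquad \mu,\phi_k\in\mathbb H,\qquad \sum_k\|\phi_k\|^2<\infty,\tag{3}$$

with independent standard normal $\xi_k$. The sum has at least $K$ terms and may be infinite. The $\phi_k$ need not be orthogonal.

Let $E_d$ be the span of $\phi_1,\dots,\phi_d$. For a space $E$ of functions, let $E^r$ be the span of all products of $r$ of its elements. The assumptions involve an exponent $s>0$.

(A1) The Wronskian of $\phi_1,\dots,\phi_K$ has no zero in $[0,1]$.

(A2) For every sufficiently small $\delta>0$ there is a $d$ with $K\le d\le\delta^{-1/s}$ such that

$$\sum_{k>d}\|\phi_k\|^2\le\delta^2\qquad\text{and}\qquad \dim E_d^r\le rd\quad\text{for all }r\ge1.$$

The first inequality in (A2) is a smoothness condition. The second is the algebraic condition. It holds when $E_d$ consists of a weight function times all algebraic, or all trigonometric, polynomials up to some degree.

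## 3. EXACT DETERMINISTIC REPRESENTATION

Call $F:[0,1]\times\mathbb R^K\to\mathbb R$ *regular* if it is of class $C^q$ and globally Lipschitz in its second argument. The equation $x^{(K)}=F(t,Jx)$ then has exactly one solution on $[0,1]$ through each state.

**Theorem 1.** *There is a finite $s=s(N,q)$ with the following property. Let $X$ in (3) satisfy (A1) and (A2), and let $\epsilon>0$. Then there exist a process $Z$, a positive integer-valued random variable $\Theta$ with $P(\Theta=1)\ge1-\epsilon$, and regular functions $F_1,F_2,\dots$ such that:*

*(a) $Z\sim X$;*

*(b) almost surely, $Z^{(K)}(t)=F_\Theta(t,JZ(t))$ for all $t$;*

*(c) there is a Borel function $\iota$ such that, almost surely, $\Theta=\iota(t,JZ(t))$ for all $t$.*

By (b) and (c), $Z$ solves the single closed equation

$$Z^{(K)}(t)=F\big(t,Z(t),\dots,Z^{(K-1)}(t)\big),\qquad F(t,z)=F_{\iota(t,z)}(t,z).\tag{4}$$

On an event of probability one, the state at any one time determines the whole trajectory. Alternatively, one may treat $\Theta$ as an additional coordinate that is constant in time and interpolate smoothly between the $F_n$. Then $Z$ is one coordinate of a $C^q$ system of differential equations in $K+1$ dimensions. The case $q=1$ gives order $2N+2$.

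The order must grow linearly in $N$, even if arbitrary Borel right-hand sides are allowed.

**Theorem 2.** *Let $N\ge2$ and $1\le k\le N$, and let $X$ in (3) satisfy (A1). If $Z\sim X$ has $C^k$ trajectories, then for every Borel function $F$,*

$$\int_0^1E\big\{Z^{(k)}-F(t,Z,\dots,Z^{(k-1)})\big\}^2dt\ \ge\ \int_0^1\operatorname{var}\big\{X^{(k)}(t)\mid X(t),\dots,X^{(k-1)}(t)\big\}\,dt\ >\ 0 .$$

The proof of Theorem 1 rests on a dimension count. A generic discretization of $d$ Gaussian coefficients at resolution $\sigma$ needs about $\sigma^{-d}$ points. But $N$ measurements involve only $N$ times and $N$ values, and about $\sigma^{-2N}$ points turn out to suffice, up to a power of $d$. The discretization error is absorbed exactly by a small positive remainder.

Repeating this step at finer resolutions produces a Cantor set of curves. We shrink the first $K$ coefficients more slowly than the others, so that they record in the state which curve is being followed. The remainders are then treated in the same way.

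Several ingredients have precedents. Positive cubature goes back to Tchakaloff's theorem (see Bayer and Teichmann 2006), and Hayakawa (2021) used random nodes. The projection property of ridge functions in Lemma 2 is familiar from Logan and Shepp (1975) and Petrushev (1998). Separating curves by general position follows the embedding arguments of Sauer et al. (1991) and Barański et al. (2020). Building smooth functions over Cantor sets is an idea of Whitney (1935).

## 4. APPLICATION TO STANDARD GAUSSIAN MODELS

Assumptions (A1) and (A2) hold when the eigenfunctions are the Legendre polynomials or the Fourier basis, and the eigenvalues are positive and decay at a sufficiently high polynomial rate. In the Fourier case, list $K/2$ sine and cosine pairs first. The next result covers stationary models whose eigenfunctions have no such form.

**Theorem 3.** *For every $N,q,s$ there is a finite $b$ with the following property. Let $X$ be Gaussian with mean in $\mathbb H$ and covariance $\int e^{i\omega(t-t')}f(\omega)\,d\omega$, where $f$ is even, positive and infinitely differentiable. Suppose that*

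$$f(\omega)\le C(1+|\omega|)^{-b},\qquad |f^{(m)}(\omega)|\le C_m(1+|\omega|)^mf(\omega)\quad\text{for all }m\ge1.$$

*Then $X$ has a representation (3) satisfying (A1) and (A2).*

Theorem 1 therefore applies to the squared exponential covariance for all $N$ and $q$. It applies to the Matérn covariance once the smoothness parameter exceeds a bound depending on $N$ and $q$.

Some condition beyond smoothness is needed.

**Theorem 4.** *Let $X(t)=\sum_{k=1}^D\xi_ke^{\alpha_kt}$, where $D>K$ and the real numbers $\alpha_k$ are linearly independent over the rationals. Every continuous process with the same bivariate distributions has the same law as $X$. Hence the conclusion of Theorem 1 fails for $N\ge2$, although all its assumptions except the bound on $\dim E_d^r$ hold.*

## 5. CONCLUSIONS AND DISCUSSION

For the processes of Theorem 1, sparse data cannot establish the presence of random forcing. Any test rejects with the same probability under $X$ as under the deterministic model (4), at every sample size and even without measurement error. For $N\ge2$ the two models share their mean, covariance, eigenfunctions and transfer function.

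Theorem 2 shows what the residual of an empirical differential equation does establish. For $N\ge 2$, it excludes deterministic equations of order at most $N$. For the processes of Theorem 1 with $q=1$, the smallest order compatible with the data thus lies between $N+1$ and $2N+2$. We have not determined its exact value.

The construction has limitations. The equations depend on time, the initial distribution is singular, and we give no uniform bound on the derivatives of the $F_n$. Prior restrictions of these kinds may restore testability. The required exponent $s$ is large and has not been optimized. It remains open whether the countably many pieces in (4) can be replaced by one smooth scalar equation.

## APPENDIX

### A.1 Exact Discretization of a Gaussian Vector

Let $\gamma=\mathcal N(0,I_d)$. For $0<\sigma<1$ and $a=(1-\sigma^2)^{1/2}$, the density of $\mathcal N(ax,\sigma^2I_d)$ with respect to $\gamma$ is the Mehler kernel

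$$m_\sigma(x,y)=\sigma^{-d}\exp\Big\{\frac{|y|^2}2-\frac{|y-ax|^2}{2\sigma^2}\Big\},$$

which is symmetric in $x$ and $y$. Write $m_\sigma\nu(y)=\int m_\sigma(x,y)\nu(dx)$, so that $m_\sigma\gamma=1$. A *normal sum* is a countable sum of nonnegative multiples of laws $\mathcal N(x,v^2I_d)$ with $0<v<1$.

**Lemma 1.** *If $f$ is continuous and $\gamma$-integrable, and $\inf f>0$, then $f\gamma$ is a normal sum.*

*Proof.* Choose a continuous, compactly supported $g$ with $0\le g\le f/2$ and $\int g\,d\gamma\ge\frac13\int f\,d\gamma$. If $\xi$ has law $\gamma$, then $m_\sigma(g\gamma)(y)=Eg(ay+\sigma\xi)$, which tends to $g(y)$ uniformly as $\sigma\to0$.

For fixed $\sigma$, the gradient $\nabla_xm_\sigma(x,y)$ is bounded for $x$ in a compact set, uniformly in $y$. Hence there are a $\sigma$ and a finitely supported $\nu\ge0$, of mass $\int g\,d\gamma$, such that $m_\sigma\nu\le g+\frac14\inf f$.

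The function $f-m_\sigma\nu$ is continuous, is at least $f/4$, and has at most two thirds of the integral of $f$. Iterating proves the lemma. ∎

**Lemma 2.** *There is an $A_0(N)$ with the following property. Let*

$$A\ge A_0,\qquad d\le A,\qquad e^{-A}\le\sigma\le1/A,\qquad M=\lceil A^{10N}\sigma^{-2N}\rceil .$$

*Let $\psi=(\psi_1,\dots,\psi_d)$ be functions whose span $E$ satisfies $\dim E^r\le rd$ for all $r\ge1$, and identify $x\in\mathbb R^d$ with the curve $x\cdot\psi$. Draw $x_1,\dots,x_M$ independently from $\gamma$. With probability at least $3/4$ there are weights $w_i$ and a normal sum $\rho$ such that*

$$\gamma\sim\sum_{i=1}^Mw_i\,\mathcal N(ax_i,\sigma^2I_d)+\rho,\qquad 0\le w_i\le\frac1M,\qquad \sum_iw_i\ge1-\frac3A,\tag{5}$$

*and $w_i=0$ whenever $|x_i|>A$.*

*Proof.* Let $B=\{|x|\le A\}$, so that $\gamma(B)\ge1-1/A$. Write $\gamma_B$ for the restriction of $\gamma$ to $B$, and put $r=\lceil6A^3/\sigma\rceil$. Constants $C$ in this proof depend only on $N$.

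*Step 1: Cubature.* Let $\mathcal Q$ be the span of the polynomials

$$x\mapsto\prod_{i=1}^N\{x\cdot\psi(t_i)\}^{k_i},\qquad 0\le k_i\le r,\quad t_i\in[0,1].$$

For $k\ge1$, the kernel $\{x\cdot\psi(t)\}^k$ has rank at most $\dim E^k\le kd$. Therefore

$$\dim\mathcal Q\le(1+r^2d)^N\le CA^{7N}\sigma^{-2N}.$$

Let $\Delta$ be the largest discrepancy between $\gamma$ and the empirical measure of the $x_i$ over the sets $B\cap\{p>0\}$, $p\in\mathcal Q$. These sets have Vapnik–Chervonenkis dimension at most $\dim\mathcal Q$. Thus $E\Delta\le C(\dim\mathcal Q/M)^{1/2}\le CA^{-3/2}$ (van der Vaart and Wellner 1996, sections 2.6 and 2.14). For large $A$ we have $\Delta\le1/A$ with probability at least $3/4$, and we work on this event.

The space $\mathcal Q$ contains the constants. Integrating over level sets therefore gives, for every $p\in\mathcal Q$,

$$\int p\,d\gamma_B\le\frac1M\sum_{x_i\in B}p_+(x_i)+\frac1A\max_Bp_+ .\tag{6}$$

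Consider the functionals on $\mathcal Q$ defined by measures $\nu+\rho_0$. Here $\nu$ puts a mass between $0$ and $1/M$ on each $x_i\in B$, and $\rho_0\ge0$ is a measure on $B$ of mass at most $1/A$. These functionals form a compact convex set whose support function is the right-hand side of (6).

The functional defined by $\gamma_B$ therefore belongs to this set. So for some such $\nu$ and $\rho_0$, the signed measure

$$\tau=\nu+\rho_0-\gamma_B$$

annihilates $\mathcal Q$. Taking $p=1$ shows that $\tau$ has total variation at most $2$ and that $\nu$ has mass at least $1-2/A$.

*Step 2: A polynomial projection.* Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $r$, with respect to the uniform distribution on $B$. We need two properties.

First, $\Pi$ maps a function of $\omega\cdot x$ to a polynomial in $\omega\cdot x$. To see this, rotate $\omega$ onto the first axis. Given the first coordinate $u$, the other coordinates are $(A^2-u^2)^{1/2}$ times a symmetric vector whose law does not depend on $u$. Conditional expectation given $u$ therefore preserves polynomials of degree at most $r$. Being self-adjoint, it commutes with $\Pi$.

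Second,

$$\|\Pi g\|_\infty\le2(2r)^d\|g\|_\infty .\tag{7}$$

Indeed, let a polynomial $p$ of degree at most $r$ attain $\max_B|p|=1$ at $x_0$. Markov's inequality on the ball (Kellogg 1928) gives $|\nabla p|\le r^2/A$ on $B$. Hence $|p|\ge1/2$ on $x_0+(B-x_0)/(4r^2)$, and so $\|p\|_2\ge\frac12(2r)^{-d}$. This implies (7).

*Step 3: Approximation of the kernel.* We claim that

$$R(x,y)=m_\sigma(x,y)-\Pi[m_\sigma(\cdot,y)](x)$$

satisfies

$$\sup_{x\in B,\ y\in\mathbb R^d}|R(x,y)|\le\frac1{4A}.\tag{8}$$

If $|y|>3A$, then $|y-ax|\ge2|y|/3$ on $B$, and so $m_\sigma(x,y)\le\sigma^{-d}e^{-A^4}$ for large $A$.

If $|y|\le3A$, write

$$m_\sigma(x,y)=\sigma^{-d}e^{|y|^2/2}\,E\exp\{i\xi\cdot(y-ax)/\sigma\},$$

where $\xi$ has law $\gamma$. The event $|\xi|>A^2$ has probability at most $2^{d/2}e^{-A^4/4}$. Off this event $|a\xi\cdot x/\sigma|\le r/6$, so the Taylor polynomial of degree $r$ in $x$ approximates the exponential within $2^{-r}$.

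Now $r\ge6A^4$ and $\log\{\sigma^{-d}(2r)^d\}\le CA^2$. In both cases $m_\sigma(\cdot,y)$ is thus within $\exp(CA^2-A^4/4)$ of a polynomial of degree at most $r$, uniformly on $B$. By (7), the same bound with a larger $C$ holds for $R$. This proves (8) for large $A$.

*Step 4: Exact correction.* Let $h(y)=\int R(x,y)\tau(dx)$. This function is continuous and $|h|\le1/(2A)$. For $\omega=\sum_{i\le N}c_i\psi(t_i)$, Fubini's theorem gives

$$\int e^{i\omega\cdot y}\{m_\sigma\tau(y)-h(y)\}\gamma(dy)=e^{-\sigma^2|\omega|^2/2}\int\Pi[e^{ia\omega\cdot x}]\,\tau(dx)=0 .$$

The last integral vanishes because, by Step 2, the real and imaginary parts of its integrand lie in $\mathcal Q$. Hence $(m_\sigma\tau)\gamma\sim h\gamma$.

Since $1=m_\sigma\gamma=m_\sigma\nu+m_\sigma\rho_0+m_\sigma(\gamma-\gamma_B)-m_\sigma\tau$, we obtain

$$\gamma\sim(1-A^{-1})(m_\sigma\nu)\gamma+f\gamma,$$

where

$$f=A^{-1}+(1-A^{-1})\{m_\sigma\rho_0+m_\sigma(\gamma-\gamma_B)-h\}\ge\frac1{2A}.$$

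The function $f$ is continuous and integrable, so $f\gamma$ is a normal sum by Lemma 1. Taking the $w_i$ to be the masses of $(1-A^{-1})\nu$ gives (5). ∎

### A.2 Construction of One Regular Equation

Since $K-1=2Nq+1$, we can choose $\kappa$ and $L>1$ with

$$\frac{2N}{K-1}<\kappa,\qquad qL\kappa<1 .$$

Put $\eta=(K-1)\kappa-2N$, which lies in $(0,1)$. The exponent $s=s(N,q)$ in Theorem 1 is any number satisfying

$$s\eta(1-1/L)\ge10N+4+2L(K-1),\qquad L/s<\min(\kappa/2,\ 1-qL\kappa).\tag{9}$$

Let $\mathcal G$ be the class of laws of $c+\sum_ka_k\xi_k\phi_k$ with $c\in\mathbb H$ and $0<a_k\le1$. A *$\mathcal G$-sum* is a countable sum of nonnegative multiples of such laws.

Let $V=E_K$. Two curves *meet* if they have the same state at some time. A compact set $\mathcal C\subset\mathbb H$ is *thin* if, for every $x\in\mathbb H$, the set of $p\in V$ for which $x+p$ meets a member of $\mathcal C$ has Lebesgue measure zero. Finite unions of thin sets are thin.

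**Lemma 3.** *Assume (A1), (A2) and (9). Let $P\in\mathcal G$ and $\epsilon>0$, and let $\mathcal C'$ be thin. Then $P\sim\nu+\rho$, where $\rho$ is a $\mathcal G$-sum and the positive measure $\nu$ has the following properties.*

*(i) Its mass is at least $1-\epsilon$.*

*(ii) It is carried by a thin set of solutions of $x^{(K)}=F(t,Jx)$, for one regular $F$.*

*(iii) $\nu$-almost every curve meets no member of $\mathcal C'$.*

*Proof.* Replacing $\phi_k$ by $a_k\phi_k$ preserves $V$, (A1) and (A2). We may therefore take $P=\delta_c*P_0$, where $\delta_c$ is the point mass at $c$ and $P_0$ is the law of $\sum\xi_k\phi_k$. By (A1), there is a linear differential operator

$$\mathcal Dx=x^{(K)}+\sum_{l<K}b_l(t)x^{(l)}$$

with $C^q$ coefficients that annihilates $V$.

*Step 1: Scales.* Let $\delta>0$ be small, put $\delta_0=\ell_0=1$, and define for $j\ge1$

$$\delta_j=\delta^{L^{j-1}},\quad \sigma_j=\frac{\delta_j}{\delta_{j-1}},\quad A_j=\delta_j^{-1/s},\quad \ell_j=\delta_j^\kappa,\quad \varrho_j=A_{j+1}^2\ell_j .$$

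Let $d_j\le A_j$ be the dimension given by (A2) for $\delta_j$, and let $M_j=\lceil A_j^{10N}\sigma_j^{-2N}\rceil$. Until $\delta$ is fixed at the end of Step 3, constants depend on neither $j$ nor $\delta$.

We have $\delta_j\le\sigma_j\le\delta_j^{1-1/L}$. So for small $\delta$, Lemma 2 applies with $(A_j,d_j,\sigma_j)$ for every $j$. Since $A_{j+1}=A_j^L$ and $\ell_j/\ell_{j-1}=\sigma_j^\kappa$, (9) gives

$$M_jA_j^3(\varrho_j/\ell_{j-1})^{K-1}\le2A_j^{10N+3+2L(K-1)}\sigma_j^\eta\le1 .\tag{10}$$

Let $P_j$ be the law of $\sum_ka_{jk}\xi_k\phi_k$, where $a_{0k}=1$ and

$$a_{jk}=\begin{cases}\ell_j,&k\le K,\\ \sigma_ja_{j-1,k},&K<k\le d_j,\\ a_{j-1,k},&k>d_j.\end{cases}$$

The numbers $v_j=\sum_{k>K}a_{jk}^2\|\phi_k\|^2$ satisfy $v_j\le\sigma_j^2v_{j-1}+\delta_j^2$, so $v_j\le(v_0+j)\delta_j^2$. In particular, $P_j$ converges weakly to the point mass at zero.

*Step 2: From $P_{j-1}$ to $P_j$.* Put

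$$e_j^2=\frac{\ell_{j-1}^2-\ell_j^2}{1-\sigma_j^2}.$$

Since $\kappa<1$, we have $0<e_j\le\ell_{j-1}$. Split each of the first $K$ coefficients of $P_{j-1}$ into independent parts with variances $e_j^2$ and $\ell_{j-1}^2-e_j^2$.

Apply Lemma 2 with $\psi_k=e_j\phi_k$ for $k\le K$ and $\psi_k=a_{j-1,k}\phi_k$ for $K<k\le d_j$. Then convolve (5) with the law of all the parts left out. Since $\sigma_j^2e_j^2+\ell_{j-1}^2-e_j^2=\ell_j^2$, we obtain, with probability at least $3/4$,

$$P_{j-1}\sim\nu_j*P_j+\rho_j .\tag{11}$$

Here $\rho_j$ is a $\mathcal G$-sum, and $\nu_j$ puts mass at most $1/M_j$ on each of the curves $u_{ji}=(1-\sigma_j^2)^{1/2}x_{ji}\cdot\psi$.

Only indices with $|x_{ji}|\le A_j$ carry mass. For these, the Cauchy–Schwarz inequality and $\mathcal DV=0$ give

$$\|u_{ji}\|\le CA_j\ell_{j-1},\qquad \|\mathcal Du_{ji}\|_{C^q}\le CA_j\sqrt j\,\delta_{j-1}.\tag{12}$$

*Step 3: Separation.* Say that two distinct such indices *collide* if $|J(u_{ji}-u_{ji'})(t)|\le4\varrho_j$ for some $t$. By (12), a collision forces this difference to be at most $C\varrho_j$ somewhere on a fixed grid of at most $CA_j\ell_{j-1}/\varrho_j$ times.

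The first $K$ coefficients of $u_{ji}$ are independent of the others and have variance $\ell_{j-1}^2-\ell_j^2\ge\ell_{j-1}^2/2$. By (A1), the difference of states at a fixed time therefore has a density bounded by $C\ell_{j-1}^{-K}$. So a given pair collides with probability at most $CA_j(\varrho_j/\ell_{j-1})^{K-1}$.

By (10), the expected fraction of indices involved in a collision is at most $CA_j^{-2}$. For small $\delta$, this fraction is at most $1/A_j$ with probability at least $3/4$.

Both this event and (11) hold with probability at least $1/2$. Fix such a sample, and move the terms belonging to colliding indices from $\nu_j*P_j$ into $\rho_j$. Then (11) still holds, $\nu_j$ has mass at least $1-4/A_j$, and the states of distinct atoms of $\nu_j$ are more than $4\varrho_j$ apart at all times.

By (9) and (12), we can fix $\delta$ so small that $\sum_j4/A_j\le\epsilon$ and, for all $j\ge1$,

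$$\varrho_{j+1}\le\varrho_j/2,\qquad \sum_{l>j}\ \max_{u\in\operatorname{supp}\nu_l}\ \sup_t|Ju(t)|\le\varrho_j/2 .\tag{13}$$

*Step 4: The limit.* The convolution $\nu=\delta_c*\nu_1*\nu_2*\cdots$ exists by (12) and has mass at least $1-\epsilon$. It is carried by the compact set $\mathcal C$ of all sums $c+\sum_ju_j$ with $u_j\in\operatorname{supp}\nu_j$. Iterating (11) gives

$$P\sim\delta_c*\nu_1*\cdots*\nu_j*P_j+\sum_{l\le j}\delta_c*\nu_1*\cdots*\nu_{l-1}*\rho_l .$$

Letting $j\to\infty$ yields $P\sim\nu+\rho$ with a $\mathcal G$-sum $\rho$. This also proves (i).

*Step 5: The equation.* For a word $\alpha=(u_1,\dots,u_j)$ of atoms, put $c_\alpha=c+u_1+\dots+u_j$. At each time $t$, consider the closed balls of radius $2\varrho_j$ around the states $Jc_\alpha(t)$.

For words that differ only in the last letter, these balls are disjoint by Step 3. By (13), each ball lies inside the ball of its parent word. Hence all balls of level $j$ are disjoint. Also by (13), a curve of $\mathcal C$ whose expansion begins with $\alpha$ has its state within $\varrho_j$ of $Jc_\alpha(t)$.

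Take a smooth function $\chi$ on $\mathbb R^K$ that equals one for $|z|\le1$ and zero for $|z|\ge2$. Define

$$g(t,z)=\mathcal Dc(t)+\sum_{j\ge1}\ \sum_{\alpha=(u_1,\dots,u_j)}\mathcal Du_j(t)\,\chi\Big(\frac{z-Jc_\alpha(t)}{\varrho_j}\Big).$$

Along a curve $x\in\mathcal C$, the cutoff belonging to its own word equals one at each level, and all others vanish. Thus $g(t,Jx(t))=\mathcal Dx(t)$.

The $c_\alpha$ are bounded in $\mathbb H$, and the supports at each level are disjoint. By (12), the level $j\ge2$ therefore has $C^q$ norm at most

$$CA_j\sqrt j\,\delta_{j-1}\varrho_j^{-q}\le C\sqrt j\,\delta_{j-1}^{\,1-L/s-qL\kappa}.$$

This is summable by (9). Hence $F(t,z)=g(t,z)-\sum_{l<K}b_l(t)z_l$, with $z=(z_0,\dots,z_{K-1})$, is regular, and every curve in $\mathcal C$ solves $x^{(K)}=F(t,Jx)$.

*Step 6: Thinness.* Let $W(t):V\to\mathbb R^K$ be the map $p\mapsto Jp(t)$. By (A1) it has a continuously differentiable inverse.

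Fix $x\in\mathbb H$ and a level $j$. If $x+p$ meets a member of $\mathcal C$, then $p$ lies within $C\varrho_j$ of one of the curves $t\mapsto W(t)^{-1}J(c_\alpha-x)(t)$. There are at most $M_1\cdots M_j$ of these curves, and their lengths are bounded uniformly in $\alpha$ and $j$. The set of such $p$ therefore has volume at most

$$CM_1\cdots M_j\,\varrho_j^{K-1}\le C\prod_{l\le j}A_l^{-3},$$

by (10) and $\ell_l\le\varrho_l$. This tends to zero, which completes the proof of (ii).

*Step 7: Avoiding $\mathcal C'$.* The measures $\nu_2,\nu_3,\dots$ do not depend on the sample used at level one, so we may choose them first. Let $\nu'$ be their convolution.

The first $K$ coefficients of each $u_{1i}$ have a density and are independent of the other coefficients. The curves that meet a member of $\mathcal C'$ form a closed set. By thinness and Fubini's theorem, almost every level-one sample satisfies

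$$\nu'\{x:\ c+u_{1i}+x\text{ meets a member of }\mathcal C'\}=0\qquad\text{for all }i.$$

The samples allowed in Step 3 have probability at least $1/2$, so we can choose one with this property. This proves (iii). ∎

### A.3 Proofs of the Theorems

**Proof of Theorem 1.** Assume $\epsilon\le1/2$. Apply Lemma 3 to the law of $X$, then to each term of the resulting $\mathcal G$-sum, then to each term of the new $\mathcal G$-sums, and so on.

These applications are indexed by finite sequences of integers. Arrange them in one sequence, with each application after its parent. Let $\mathcal C_n$, $F_n$ and $\nu^{(n)}$ be the set, function and measure produced by the $n$th application, where the measure is multiplied by the weight of its term. In that application take $\mathcal C'=\mathcal C_1\cup\dots\cup\mathcal C_{n-1}$.

The terms remaining after $l$ generations have total mass at most $2^{-l}$. Hence $\sum_n\nu^{(n)}$ is a probability measure with the same $N$-point distributions as $X$. Define $(\Theta,Z)$ by $P(\Theta=n,\ Z\in\cdot)=\nu^{(n)}$. This gives (a), (b) and $P(\Theta=1)\ge1-\epsilon$.

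The sets $\Gamma_n=\{(t,Jx(t)):t\in[0,1],\ x\in\mathcal C_n\}$ are compact. Let $\iota(t,z)$ be the smallest $n$ with $(t,z)\in\Gamma_n$, or $1$ if there is none. By Lemma 3(iii), on $\{\Theta=n\}$ the graph of $JZ$ almost surely lies in $\Gamma_n$ and avoids $\Gamma_1,\dots,\Gamma_{n-1}$. This proves (c). ∎

**Proof of Theorem 2.** Put $U_t=(Z(t),\dots,Z^{(k-1)}(t))$. This vector is a limit of divided differences at $k\le N$ points, so it has the same law as the corresponding vector for $X$.

Since $N\ge2$, the processes $Z$ and $X$ have the same mean and covariance. The $k$th difference quotients of $Z$ therefore converge in $L^2$, and $EZ^{(k)}(t)^2=EX^{(k)}(t)^2$.

Let $g\in C_c^1(\mathbb R^k)$, and let $\Psi$ be its integral from $-\infty$ in the last coordinate. Both $\Psi$ and its gradient are bounded, so

$$E\Psi(U_{t'})-E\Psi(U_0)=\int_0^{t'}E\Big\{\sum_{l=1}^{k-1}\partial_l\Psi(U_t)Z^{(l)}(t)+g(U_t)Z^{(k)}(t)\Big\}\,dt .$$

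Every term except the last is determined by the laws of the $U_t$. Thus $E\{g(U_t)Z^{(k)}(t)\}$ agrees with its counterpart for $X$ at almost every $t$.

Using a countable dense family of functions $g$, we conclude that the regression of $Z^{(k)}(t)$ on $U_t$ is the same as for $X$, at almost every $t$. The minimal mean squared prediction errors then agree as well. The error for $X$ is positive because, by (A1), the Gaussian vector $JX(t)$ is nondegenerate and $k\le K-1$. ∎

**Proof of Theorem 3.** Let $\mathcal K$ be the real Hilbert space of functions $g$ with $g(-\omega)=\overline{g(\omega)}$ and finite squared norm $\int|g|^2/f$. Put $\hat g(t)=\int e^{i\omega t}g(\omega)\,d\omega$. For large $b$ and $l\le K+q+1$,

$$\hat g^{(l)}(t)=\langle g,g_{t,l}\rangle,\qquad g_{t,l}(\omega)=(-i\omega)^le^{-i\omega t}f(\omega),$$

and $\langle g_{t,0},g_{t',0}\rangle$ is the covariance of $X$.

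Fix an even integer $m$. For large $n$, put $h=2^{-n}$ and $\Omega=h^{-1/2}$. Let $S_n\subset\mathcal K$ consist of the combinations of B-splines of order $m$ with knots in $h\mathbb Z$ and support in $[-\Omega,\Omega]$. These spaces are nested, and $d_n=\dim S_n$ is of exact order $\Omega^3$.

The transforms of the elements of $S_n$ are the products of the positive weight $\{\sin(ht/2)/(ht/2)\}^m$ with the real trigonometric polynomials in $ht$ of degree at most $(d_n-1)/2$. Their $r$-fold products span a space of dimension at most $rd_n$.

The first of these spaces, for $n$ large enough, contains the weight times $\cos kht$ and $\sin kht$ for $1\le k\le K/2$. These $K$ functions have a nonvanishing Wronskian, since the sines and cosines form a fundamental system of a constant-coefficient equation. Choose an orthonormal sequence $g_1,g_2,\dots$ that spans this subspace first and then the successive $S_n$, and put $\phi_k=\hat g_k$. This gives (A1).

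It remains to bound the tail. Apply to $g_{t,l}$ a local spline quasi-interpolant that is bounded in the supremum norm and reproduces polynomials of degree less than $m$ (de Boor 2001, chapter XII). Discard the B-splines not supported in $[-\Omega,\Omega]$.

Since $h\Omega\le1$, the density $f$ varies by a bounded factor over any fixed number of adjacent cells in this interval. The approximation error is therefore at most $Ch^m\Omega^{m+l}f(\omega)$ for $|\omega|\le\Omega/2$, and at most $C|\omega|^lf(\omega)$ elsewhere. Symmetrizing the approximant places it in $S_n$ without increasing the norm of the error. Uniformly in $t\in[0,1]$,

$$\operatorname{dist}(g_{t,l},S_n)^2\le C(\Omega^{2l-2m}+\Omega^{2l+1-b}).$$

For sufficiently large $m$ and $b$, this is $O(d_n^{-2s-1})$ for all $l\le K+q+1$. By Parseval's identity, (3) then has the required covariance and $\sum_{k>d_n}\|\phi_k\|^2=O(d_n^{-2s-1})$. The ratios $d_{n+1}/d_n$ are bounded, so the largest $d_n\le\delta^{-1/s}$ satisfies (A2) for small $\delta$. ∎

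**Proof of Theorem 4.** Let $Z$ be continuous with the same bivariate distributions as $X$. Every finite linear relation among the values of $X$ also holds almost surely for $Z$, because the second moments agree. Choose $D$ times that determine the coefficients of $X$. By continuity, $Z(t)=\sum_k\zeta_ke^{\alpha_kt}$, where $\zeta$ is a linear function of the values of $Z$ at those times. In particular, $\zeta$ has moments of all orders.

For every $r$,

$$EZ(t)^r=\sum_{n_1+\dots+n_D=r}\binom r{n_1,\dots,n_D}E\Big(\prod_k\zeta_k^{n_k}\Big)\exp\Big(t\sum_kn_k\alpha_k\Big).$$

The exponents are distinct, so the identity $EZ(t)^r=EX(t)^r$ determines all moments of $\zeta$. Hence $\zeta$ is standard normal and $Z$ has the law of $X$. Since $D>K$, the vector $(X(t),\dots,X^{(K)}(t))$ is nondegenerate, so no equation of the form (4) can hold. ∎
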